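# Passive Change Detection at the Onset of Saturation in Piecewise-Stationary Self-Tuning Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a plant change can hide behind an actuator that saturates only occasionally. The plant is an unknown stable autoregressive system with exogenous inputs, and its coefficients change $C$ times in $T$ rounds. The disturbances are bounded and have an unknown atomless law. We prove that the smallest eigenvalue of the information matrix of the optimal input-limited loop is, up to constants, the saturation energy $s$. This is the mean square by which the unconstrained optimal input exceeds the limit. For minimum-variance control of minimum-phase plants, the harm that a change can do through saturation vanishes at the same rate. This gives expected regret $O((C+1)\log T)$ against the best input-limited policy, uniformly through the onset of saturation. No feasibility condition, detection gap, dwell time, or probing input is needed. When the optimal output stays above the noise floor, the cancellation fails. For regular noise densities, the local minimax regret is then of exact order $(C+1)s^{-1}\log T$ for small $s>0$ and long horizons, and at least of order $\sqrt{(C+1)T}$ at $s=0$.

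## 1 Introduction

A self-tuning regulator learns to minimize the output variance of an autoregressive system with exogenous inputs (ARX). For a fixed plant, learning has logarithmic cost (Lai and Wei, 1987; Singh et al., 2024). Madhusudanarao and Singh (2026) extended this rate to plants that change, by detecting changes from routine operating data. They clip the input and assume that the ideal action respects the clipping level, at least after a burn-in. They also show that persistent saturation makes their benchmark, the noise floor, unattainable. We ask whether passive detection still suffices when feasibility begins to fail and the benchmark is the best policy that the actuator can execute.

The difficulty lies at the threshold. Without saturation, the optimal feedback is linear and one parameter direction is invisible. That direction is harmless, since an output at the noise floor cannot be improved. With frequent saturation, the feedback is nonlinear and one expects every direction to be visible. With rare saturation, one direction is nearly invisible, yet it matters, because the controller must anticipate the limit. Harm and information both tend to zero, and the regret depends on their ratio. We determine the order of this ratio.

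Our algorithm, SAT-CE, applies the optimal input-limited feedback of an estimated model. It updates the model by projected least squares and restarts when another model predicts recent outputs markedly better.

**Contributions.**

1. **The information supplied by saturation.** Theorem 2 shows that the least excited direction of the optimal loop receives information of order exactly $s$. The constants are uniform as $s\to0$. No coprimeness or excitation condition is imposed.

2. **Logarithmic regret without feasibility.** Theorem 4 gives $O((C+1)\log T)$ regret on compact classes of stable minimum-phase plants. Changes may be arbitrarily small or frequent, and may cross the saturation threshold.

3. **The sharp cost of a nonwhite optimal output.** Theorem 5 and Corollary 6 show that the coefficient of $(C+1)\log T$ diverges exactly as $1/s$ under an input penalty or an uncancelled unstable zero.

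### 1.1 Related Work

The closest work is Madhusudanarao and Singh (2026). We follow their restart structure and least-squares potential argument, and borrow their term *saturation energy*. Their bound under saturation concerns one unchanged segment and contains the realized saturation energy as an additive term, which can be linear in $T$.

The special status of minimum-variance control is classical (Lin et al., 1985; Polderman, 1986). In linear-quadratic control, invisible directions that alter the optimal gain force square-root regret (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). Our lower bound perturbs the plant along such a direction. Liu (2026) characterizes local logarithmic regret by their absence, and Vignola et al. (2026) treat singular input penalties. These results concern fixed plants with unconstrained inputs.

It has long been known that nonlinear feedback can restore identifiability (Gustavsson et al., 1977). Wang et al. (2025) obtain polylogarithmic episodic regret by assuming that the optimal policy is persistently exciting. Their bound diverges as the excitation vanishes, which is the regime studied here. Earlier constrained adaptive control gives stability (Zhang and Evans, 1987) or square-root regret under safety constraints (Schiffer and Janson, 2024; Hutchinson et al., 2026). Schiffer and Janson also exploit exploration supplied by a constraint. Tracking changes without a detection gap is familiar in prediction (Hazan and Seshadhri, 2009; Gafni et al., 2026). Our task is to convert prediction error into control cost.

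## 2 MODEL AND SCOPE

Fix orders $p,q\ge1$, put $d=p+q-1$, and let $T\ge2$. The plant is
$$
y_{t+1}=\theta_t^\top\phi_t+w_{t+1},\qquad
\phi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q+1})^\top ,
$$
with $u_t\in U=[-B_u,B_u]$, $B_u>0$, and a fixed initial state. The state $\psi_t\in\mathbb R^d$ is $\phi_t$ without $u_t$, and we write $\phi_t=[\psi_t,u_t]$. With $\mathbf e$ the first coordinate vector,
$$
\psi_{t+1}=F_{\theta_t}\phi_t+\mathbf e w_{t+1},\qquad
F_\theta[\psi,u]=M_\theta\psi+\beta_\theta u,\qquad
F_\theta-F_\vartheta=\mathbf e(\theta-\vartheta)^\top .
$$

The stage cost is $y_{t+1}^2+ru_t^2$ for a known $r\ge0$. Minimum-variance control is the case $r=0$. Define the symmetric matrix $Q_\theta$ by $\phi^\top Q_\theta\phi=(\theta^\top\phi)^2+ru^2$. The regret is
$$
\mathcal R_T=\mathbb E\sum_{t<T}\phi_t^\top Q_{\theta_t}\phi_t-\inf\ \mathbb E\sum_{t<T}\phi_t'^\top Q_{\theta_t}\phi_t' .
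$$
The infimum is over causal $U$-valued policies that know the noise law and the entire parameter sequence. If $r=0$ and the ideal action is always feasible, the infimum is zero. Then $\mathcal R_T$ is the expectation of the regret of Madhusudanarao and Singh (2026).

For $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^\top$, put
$$
a(z)=\sum_i a_iz^{i-1},\qquad b(z)=\sum_j b_jz^{j-1},\qquad A=1-za,\qquad P=b/A .
$$
Call $\theta$ *regular* if $A\ne0$ on $|z|\le1$ and $|b|^2+r>0$ on $|z|=1$. Call it *minimum phase* if $b\ne0$ on $|z|\le1$.

**Assumption 1 (Standing conditions).** *The set $\mathcal K$ is a compact set of regular plants, and $\Theta\subseteq\mathcal K$ is compact. Both are known. The deterministic sequence $(\theta_t)$ lies in $\Theta$ and changes at most $C$ times. The disturbances are i.i.d. and independent of the past. Their unknown law $\nu$ is centered, atomless, and supported in a known interval $[-B_w,B_w]$. A known $B_\phi$ bounds $\|\phi_t\|$ under all admissible parameter sequences and all $U$-valued inputs.*

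The last condition follows from the switching stability assumed by Madhusudanarao and Singh (2026). It holds uniformly on sufficiently small balls in $\mathcal K$, where the matrices $M_\theta$ share a quadratic Lyapunov function. A *segment* is a time interval between changes.

Throughout, $c,K>0$ and $\gamma\in(0,1)$ may change between occurrences. Unless stated otherwise, they depend only on $\mathcal K,r,B_u,B_w,B_\phi$, and $\nu$. We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. For a stationary process, it means the norm of any one term.

**The two optimal loops.** For $\theta\in\mathcal K$ and any law $\nu'$ on $[-B_w,B_w]$, Appendix A constructs a feedback $\pi_{\theta,\nu'}:\mathbb R^d\to U$ that minimizes the long-run mean of $\phi_t^\top Q_\theta\phi_t$. Let $(\phi_t)_{t\in\mathbb Z}$ be its stationary loop for $\nu'=\nu$. Let $\phi_t^\circ=[\psi_t^\circ,u_t^\circ]$ be the stationary optimal loop without an input limit. Define
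$$
s(\theta)=\mathbb E(|u_0^\circ|-B_u)_+^2,\qquad
J(\theta)=\mathbb E(\theta^\top\phi_0)^2,\qquad
G(\theta)=\mathbb E\,\phi_0\phi_0^\top .
$$
These are the saturation energy, the output power above the noise floor, and the information matrix.

Computing $s$ requires only a linear filter. In the minimum-phase case with $r=0$, we have $u^\circ=-(a/b)w$, where $z$ acts as the backward shift. For example, let $p=q=1$, let the noise be uniform on $[-1,1]$, and put $k=|a_1/b_1|>0$. Then $s=(k-B_u)_+^3/(3k)$.

## 3 SAT-CE

The algorithm is given compact convex *cells* $\Theta_1,\dots,\Theta_m\subseteq\mathcal K$ that cover $\Theta$. It runs in cycles, each using one cell, and divides each cycle into phases. Cyclic search over models comes from switching adaptive control (Mårtensson, 1985). The estimator combines the projected Newton step of Hazan et al. (2007) with the rare updates of Abbasi-Yadkori et al. (2011).

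**Estimation.** A cycle starts with $V=8B_\phi^2I$ and any fixed $\widehat\theta$ in its cell. Both stay constant during a phase. The phase ends after the first round at which the sum of $\phi_t^\top V^{-1}\phi_t$ over the phase reaches $1/8$. With sums over that phase, the update is
$$
V^+=V+\sum\phi_t\phi_t^\top,\qquad
\widehat\theta^+=\operatorname{proj}\Big(\widehat\theta+(V^+)^{-1}\sum\phi_t(y_{t+1}-\widehat\theta^\top\phi_t)\Big). \tag{1}
$$
The projection is onto the current cell in the $V^+$ norm.

**Monitoring and restarting.** In a cycle started at $t_0$, an alarm is raised after round $t$ if
$$
\max_{t_0\le k\le t}\ \max_{\vartheta\in\Theta}\ \sum_{i=k}^t\Big\{(y_{i+1}-\widehat\theta_i^\top\phi_i)^2-(y_{i+1}-\vartheta^\top\phi_i)^2\Big\}\ge 2K_0\log T. \tag{2}
$$
The constant $K_0$ is fixed in Appendix C. It depends only on $d$, $B_w$, $B_\phi$, and the diameter of $\mathcal K$.

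**The noise law.** The optimal feedback depends on the law of the noise, so this law must be learned too. Start with the point mass $\widehat\nu$ at zero. At time $2^k$, $k\ge1$, replace it by the empirical law of the residuals $y_{i+1}-\widehat\theta_i^\top\phi_i$, $2^{k-1}\le i<2^k$, clipped to $[-B_w,B_w]$. Alarms do not affect this schedule.

**Algorithm 1: SAT-CE**

1. Start a cycle with the next cell in cyclic order.
2. Apply $u_t=\pi_{\widehat\theta_t,\widehat\nu_t}(\psi_t)$, observe $y_{t+1}$, and update $\widehat\nu$ if scheduled.
3. If (2) holds, return to step 1. Otherwise apply (1) if the phase has ended, and return to step 2. Stop at $T$.

## 4 FINITE-TIME ANALYSIS

We first determine the information in the optimal loop, then use it to bound regret by prediction error. Assumption 1 is in force in all statements.

**Theorem 2 (Information and saturation energy).** *For every $\theta\in\mathcal K$,*
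$$
c\,s(\theta)\le\lambda_{\min}(G(\theta))\le K\,s(\theta).
$$
*If $r=0$ and every plant in $\mathcal K$ is minimum phase, then also $c\,s(\theta)\le J(\theta)\le K\,s(\theta)$.*

*Proof.* See Appendix B. ∎

**Why rare saturation is informative.** The difference between the two optimal loops is determined by the Lagrange multiplier of the input limit. This multiplier has energy of order $s$ and vanishes whenever the input is unsaturated. A variable supported on a rare event is nearly orthogonal to every linear function of the noise. Here it is also nearly uncorrelated with its own distant past. A normalized filter of bounded order must therefore retain a fixed fraction of its energy.

**Theorem 3 (Regret of SAT-CE).** *Suppose $\chi\ge1$ and $J(\vartheta)\le\chi\,s(\vartheta)$ on every cell. Then*
$$
\mathcal R_T\le K\,m\,\chi\,(C+1)\log T .
$$

*Proof.* See Appendices C and D. ∎

**Proof sketch of Theorem 3.** Suppose the model is $\vartheta$ and the plant is $\vartheta+\Delta$. The applied inputs violate the plant's optimality conditions in two ways. The first is the prediction error $\Delta^\top\phi_t$, which (1) and (2) control. The second is $\Delta$ times a costate whose mean square is $O(J(\vartheta))$. Theorem 2 bounds the second by the first:
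$$
\|\Delta\|^2J(\vartheta)\le K\chi\,\Delta^\top G(\vartheta)\Delta . \tag{3}
$$
This inequality concerns stationary means. Transferring it to the actual trajectory costs $O(\chi)$ per phase, and each cycle has $O(\log T)$ phases.

**Theorem 4 (Minimum-variance control without feasibility).** *Let $r=0$ and let every plant in $\Theta$ be minimum phase. For any $B_u>0$, the cells can be chosen so that*
$$
\mathcal R_T=O((C+1)\log T),
$$
*uniformly over all admissible parameter sequences with at most $C$ changes.*

*Proof.* The stable minimum-phase plants form an open set. Cover $\Theta$ by finitely many closed balls in this set, and take their union as $\mathcal K$. Theorem 2 gives $J\le Ks$ on $\mathcal K$, so Theorem 3 applies with $\chi=O(1)$. ∎

The class may contain feasible and saturating plants together, so $\lambda_{\min}(G)$ need not have a positive lower bound on it. The sign of $b_1$ may also change.

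## 5 THE COST OF A NONWHITE OPTIMAL OUTPUT

Theorem 4 rests on $J$ vanishing together with $s$. Consider a plant with $s=0$, so that the two optimal loops agree.

If $r>0$, then $J=0$ forces $u^\circ=0$ by (6) below, and hence $a=0$. If $r=0$, then $J=0$ forces $bu^\circ=-aw$, so $a$ vanishes at every zero of $b$ in the unit disk. Outside these cases, $J$ is bounded below near the plant. We show that the factor $1/s$ in Theorem 3 is then unavoidable.

For this section, assume that $\nu$ has a density $f_w$ with
$$
\int\Big(\sqrt{f_w(x)}-\sqrt{f_w(x-e)}\Big)^2dx\le I_we^2\qquad(e\in\mathbb R). \tag{4}
$$
An example is $f_w(x)\propto(1-x^2)_+^2$.

**Theorem 5 (Lower bound near the threshold).** *Fix $J_0>0$ and $\alpha\in(0,1]$. There are $c,h_0>0$, depending also on $J_0$ and $\alpha$, with the following property. Let $\Theta\subseteq\mathcal K$ be the closed ball of radius $h>0$ about $\theta_\star$. Suppose*
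$$
J(\theta_\star)\ge J_0,\qquad \alpha\sqrt{s(\theta_\star)}\le h\le h_0,\qquad n:=\lfloor T/(C+1)\rfloor\ge h^{-4}.
$$
*Then for every policy, even one that knows $\nu$ and the change times, some admissible parameter sequence gives*
$$
\mathcal R_T\ge c\,(C+1)\,h^{-2}\big(1+\log(h^4n)\big).
$$

*Proof.* See Appendix E. ∎

**Corollary 6 (Local minimax regret).** *Fix $J_0>0$. There are $\alpha,s_0,c,K>0$ such that the following hold whenever $J(\theta_\star)\ge J_0$. Write $s=s(\theta_\star)$.*

*(a) Let $0<s\le s_0$, let $\Theta\subseteq\mathcal K$ be the ball of radius $\alpha\sqrt s$ about $\theta_\star$, and let $T\ge K(C+1)^2s^{-4}$. Then*
$$
c\,\frac{(C+1)\log T}{s}\le\inf_{\rm policies}\ \sup_{(\theta_t)}\mathcal R_T\le K\,\frac{(C+1)\log T}{s}.
$$

*(b) If $s=0$ and $\Theta$ is a neighborhood of $\theta_\star$, the minimax regret is at least $c\sqrt{(C+1)T}$ once $T/(C+1)$ is large enough.*

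*Proof.* The function $\sqrt{s(\cdot)}$ is Lipschitz by Lemma 8. Choose $\alpha$ so that $s(\cdot)\ge s/4$ on the ball in (a). Theorem 3 with $m=1$ and $\chi=K/s$ gives the upper bound. For the lower bound take $h=\alpha\sqrt s$, so that $h^4n\ge\sqrt T$. For (b), take $h=n^{-1/4}$. ∎

## 6 LIMITATIONS

Our bounds hold in expectation, whereas Madhusudanarao and Singh (2026) give high-probability bounds and allow atoms in the noise. Our constants come partly from compactness and are not explicit. SAT-CE uses the horizon and evaluates the solution of a convex stochastic control problem. We make no claim about its running time. Unbounded noise and multiple inputs are not covered.

Theorem 2 can fail for noise with atoms. Take the example of Madhusudanarao and Singh (2026), in which $y_{t+1}=y_t/2+u_t+w_{t+1}$, $B_u=1/4$, $r=0$, and $w_t$ is a fair sign. Here $s=1/16$. The input $u_t=-w_t/4$ is optimal, because its multiplier (6) is $\frac13\sum_{k\ge0}2^{-k}w_{t-k}$, which has the sign of $w_t$. Thus $y_t-y_{t-1}/2+4u_t-u_{t-1}=0$, and $G$ is singular for $p=q=2$.

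## 7 CONCLUSION

An optimal input-limited controller excites its least visible direction in proportion to its saturation energy. In minimum-phase minimum-variance control, this is enough to expose every change at a rate commensurate with its cost, so passive detection needs no feasibility condition. When the optimal output stays above the noise floor, the same law yields a regret coefficient of order $1/s$.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been independently refereed.

## ROADMAP OF THE APPENDICES

**A.** Constructs the optimal feedback and bounds regret by the residual in its optimality conditions.

**B.** Proves the information law of Theorem 2.

**C.** Bounds prediction error, noise-law error, and the number of restarts.

**D.** Combines these bounds to prove Theorem 3.

**E.** Proves the lower bound of Theorem 5.

## A THE INPUT-LIMITED OPTIMAL CONTROLLER

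Write $\mathbb E_t$ for conditional expectation given the past $\mathcal F_t$. A power series $R$ acts causally on processes, and $(R^*x)_t=\sum_{k\ge0}R_kx_{t+k}$. Uniformly on $\mathcal K$, the sequence $(M_\theta^k)$ and the coefficients of $P$ and $1/A$ decay geometrically. As elements of $\ell^1$, they are Lipschitz in $\theta$.

### A.1 Optimality Conditions

Time ranges over $\mathbb Z$ or $\{0,1,\dots\}$. In either case, $H=P^*P+r$ is the Toeplitz operator with symbol $|P|^2+r$. Hence $c_HI\preceq H\preceq K_HI$ for uniform positive constants, and its diagonals $H_k$ decay geometrically.

Call numbers $u$ and $g$ *complementary* if $u\in U$ and $g(u'-u)\ge0$ for all $u'\in U$. Then $gu\le0$, and $g=0$ unless $|u|=B_u$.

**Lemma 7 (Existence and locality).** *For each process $f$ bounded in $L^2$, there is a unique adapted $u$ such that $u_t$ and $g_t=\mathbb E_t(Hu+f)_t$ are complementary for all $t$. The solutions for $f$ and $f'$ satisfy*
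$$
\|u_t-u_t'\|_2^2\le K\sum_i\gamma^{|t-i|}\|f_i-f_i'\|_2^2. \tag{5}
$$
*The same holds for $U=\mathbb R$, with uniqueness in the weighted space below.*

*Proof.* We use exponential weights as in Combes and Thomas (1973). Fix $t$ and let $\Omega=\operatorname{diag}(\gamma^{|i-t|/2})$. Give adapted processes the norm $(\mathbb E\|\Omega u\|_{\ell^2}^2)^{1/2}$. The resulting space does not depend on $t$. For $\gamma$ close to one,
$$
\|\Omega H\Omega^{-1}-H\|\le\sum_k|H_k|(\gamma^{-|k|/2}-1)\le c_H/2 .
$$
Solutions are the fixed points of
$$
u\mapsto\Big(\operatorname{clip}_U\ \mathbb E_i\big[u-(Hu+f)/K_H\big]_i\Big)_i .
$$
Clipping and conditional expectation are nonexpansive, so this map contracts with factor $1-c_H/(2K_H)$. Its fixed point is $(2/c_H)$-Lipschitz in $f$ in the weighted norm, which gives (5). ∎

For a fixed plant $\theta$, put $v_t=\theta^\top\phi_t$. Then $v=Pu+v^0$, where $v^0$ is the response with zero input. We apply Lemma 7 with $f=P^*v^0$ and the noise filtration, so that
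$$
g_t=\mathbb E_t(P^*v)_t+ru_t. \tag{6}
$$
On $\mathbb Z$, uniqueness makes the solution a stationary function of the noise. This defines the loop $\phi$, and the loop $\phi^\circ$ when $U=\mathbb R$. The latter is linear in the noise, because the iteration preserves linearity.

On $\{0,1,\dots\}$, start from $\psi_0=x$ with noise law $\nu'$. Write $\theta=[\bar\theta,b_1]$ and define
$$
\pi(x)=u_0,\qquad g(x)=g_0,\qquad \xi(x)=\mathbb E\sum_{k\ge0}(M_\theta^\top)^k\bar\theta\,v_k .
$$
With $\phi(x)=[x,\pi(x)]$, also put
$$
\bar\xi(x)=\int\xi(F_\theta\phi(x)+\mathbf ew)\,\nu'(dw),\qquad
\mu(x)=\theta^\top\phi(x)+\mathbf e^\top\bar\xi(x).
$$
All these functions carry the subscripts $\theta,\nu'$ when needed.

Fix a ball $\mathcal X$ containing all stationary states, and all states reachable from $\|x\|\le B_\phi$, under a single plant in $\mathcal K$ with $U$-valued inputs.

**Lemma 8 (Properties of the feedback).**

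*(a) On either time set, $u_t=\pi(\psi_t)$ and $g_t=g(\psi_t)$. Moreover,*
$$
[\xi(x),g(x)]=Q_\theta\phi(x)+F_\theta^\top\bar\xi(x). \tag{7}
$$
*In the stationary loop with noise law $\nu$, $\mathbb E\mu(\psi_0)^2\le KJ(\theta)$.*

*(b) Let $\psi_{t+1}=F_\theta\phi(\psi_t)+\mathbf ew_{t+1}+\zeta_t$ with $\zeta$ adapted and noise law $\nu'$. Let $\bar\psi$ obey this recursion with the same noise and $\zeta=0$. Then*
$$
\|\psi_t-\bar\psi_t\|_2\le K\gamma^t\|\psi_0-\bar\psi_0\|_2+K\sum_{i<t}\gamma^{t-i}\|\zeta_i\|_2 .
$$
*In particular, equal initial states give $\sum_t\|\psi_t-\bar\psi_t\|_2^2\le K\sum_t\|\zeta_t\|_2^2$.*

*(c) On $\mathcal X$, the functions $\pi,\xi,\bar\xi,\mu$ are bounded and $K$-Lipschitz in $(x,\theta,\nu')$, with the Wasserstein-1 distance $\mathsf W$ on laws. The stationary processes $\phi,g,\phi^\circ$ are $K$-Lipschitz in $\theta$ in $L^2$.*

*(d) Let $\varphi$ be $\Lambda$-Lipschitz on $\mathcal X$, with stationary mean $\bar\varphi$. Start the unperturbed loop from a stationary or reachable state as above. For every $t$ and every bounded stopping time $\tau$,*
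$$
|\mathbb E\varphi(\psi_t)-\bar\varphi|\le K\Lambda\gamma^t,\qquad
\Big|\mathbb E\sum_{t<\tau}(\varphi(\psi_t)-\bar\varphi)\Big|\le K\Lambda .
$$

*(e) The unconstrained loop satisfies $u_t^\circ=\ell^\top\psi_t^\circ$, where $\|\ell\|\le K$ and $\|(M_\theta+\beta_\theta\ell^\top)^t\|\le K\gamma^t$.*

*Proof.* (a) From time $t$ onward, (6) involves only the trajectory from time $t$ onward. Given $\mathcal F_t$, the shifted solution therefore solves the problem started at $\psi_t$. Uniqueness gives the feedback form, and also
$$
\xi(\psi_t)=\mathbb E_t\sum_k(M_\theta^\top)^k\bar\theta\,v_{t+k}.
$$
This yields the bound on $\mu$. Since $P_0=b_1$ and $P_k=\bar\theta^\top M_\theta^{k-1}\beta_\theta$ for $k\ge1$, separating the first terms of the two series gives (7).

(b) Initial states $x,x'$ give $|f_i-f_i'|\le K\gamma^i\|x-x'\|$. By (5) and stability of $M_\theta$,
$$
\|\phi_t-\phi_t'\|_2\le K\gamma^t\|x-x'\|. \tag{8}
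$$
Remove the perturbations one at a time, latest first. Removing $\zeta_i$ changes the state at time $i+1$ by $\zeta_i$, and both trajectories are unperturbed thereafter. Apply (8) conditionally and sum. The last assertion is Young's convolution inequality.

(c) Boundedness follows from the bounded inputs. Global Lipschitz dependence on $x$ follows from (8).

The solution $u'$ for a plant $\theta'$ solves the problem with operator $H$ and data $f'+(H'-H)u'$. These data differ from $f$ by $O(\|\theta-\theta'\|)$ in $L^2$, uniformly in time. Thus (5) gives all the claims about $\theta$.

For the noise law, run the feedback $\pi_{\theta,\nu''}$ under noise $\nu'$. Since $\xi_{\theta,\nu''}$ is Lipschitz, replacing $\bar\xi_{\theta,\nu''}(\psi_t)$ in (7) by $\mathbb E_t\xi_{\theta,\nu''}(\psi_{t+1})$ makes an error $O(\mathsf W(\nu',\nu''))$. Iterate (7) forward, using stability of $M_\theta$. The series for $\xi$ and equation (6) then hold along this trajectory with errors of the same order. Its input therefore solves the $\nu'$ problem with $f$ perturbed by $O(\mathsf W(\nu',\nu''))$. Now (5) gives the claim for $\pi$ and $\xi$, and hence for $\bar\xi$ and $\mu$.

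(d) Coupling with a stationary initial state and applying (8) gives the first bound. Therefore $\widehat\varphi(x)=\sum_t(\mathbb E[\varphi(\psi_t)\mid\psi_0=x]-\bar\varphi)$ is bounded by $K\Lambda$ along the trajectory. The process $\sum_{i<t}(\varphi(\psi_i)-\bar\varphi)+\widehat\varphi(\psi_t)$ is a martingale, and optional stopping gives the second bound.

(e) The feedback form and (8) also hold for $U=\mathbb R$. The solution is then a deterministic sequence linear in $x$ plus an adapted linear function of the centered noise. The latter vanishes at time zero, so $\pi(x)=\ell^\top x$. Both bounds follow from (8). ∎

### A.2 Regret from the Optimality Residual

**Lemma 9 (Verification).** *Consider a segment with plant $\theta$. Let $\phi,\phi'$ be adapted trajectories bounded by $K$, with the same noise and $U$-valued inputs. Let $\xi_t,g_t$ be adapted, with $\|\xi_t\|\le K$ and $g_t$ complementary to $u_t$. Put*
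$$
\varepsilon_t=[\xi_t,g_t]-Q_\theta\phi_t-F_\theta^\top\mathbb E_t\xi_{t+1}.
$$
*Then, with sums over the segment,*
$$
\mathbb E\sum(\phi_t'^\top Q_\theta\phi_t'-\phi_t^\top Q_\theta\phi_t)\ge c\,\mathbb E\sum\|\phi_t'-\phi_t\|^2-K\,\mathbb E\sum\|\varepsilon_t\|^2-K .
$$

*Proof.* Let $\delta_t=\phi_t'-\phi_t=[\delta\psi_t,\delta u_t]$. The cost difference at time $t$ is $2\delta_t^\top Q_\theta\phi_t+\delta_t^\top Q_\theta\delta_t$. Since $\delta\psi_{t+1}=F_\theta\delta_t$ is $\mathcal F_t$-measurable,
$$
\mathbb E\,\delta_t^\top Q_\theta\phi_t=\mathbb E\big[\xi_t^\top\delta\psi_t-\xi_{t+1}^\top\delta\psi_{t+1}+g_t\delta u_t-\varepsilon_t^\top\delta_t\big].
$$
The first two terms telescope to $O(1)$, and the third is nonnegative.

Extend $\delta u$ by zero after the segment. The free responses from the initial and final state differences have bounded energy. Hence $H\succeq c_HI$ and stability give
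$$
\sum\delta_t^\top Q_\theta\delta_t\ge\frac{c_H}2\sum\delta u_t^2-K\ge c\sum\|\delta_t\|^2-K .
$$
Young's inequality absorbs the terms $\varepsilon_t^\top\delta_t$. ∎

By (7), the feedback $\pi$ has zero residual. Lemma 9 thus confirms that it minimizes the average cost.

## B INFORMATION AND SATURATION ENERGY

All processes in this appendix are stationary and driven by the same noise, of law $\nu$.

### B.1 Distance from the Linear Loop

Let $\widetilde u=u-u^\circ$. The multiplier of the unconstrained loop is zero, so $g_t=\mathbb E_t(H\widetilde u)_t$. Complementarity with $u'=\operatorname{clip}_U(u_0^\circ)$ gives
$$
c_H\|\widetilde u\|_2^2\le\mathbb E g_0\widetilde u_0\le\mathbb E g_0(u'-u_0^\circ)\le\|g\|_2\sqrt s\le K\|\widetilde u\|_2\sqrt s .
$$
Also $|\widetilde u_0|\ge(|u_0^\circ|-B_u)_+$. Consequently,
$$
\|\widetilde u\|_2\asymp\|g\|_2\asymp\|\phi-\phi^\circ\|_2\asymp\sqrt s, \tag{9}
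$$
with uniform constants.

By Lemma 8(e), the vector $[-\ell,1]$ annihilates $\phi^\circ$. Thus (9) gives $\lambda_{\min}(G)\le Ks$. In the minimum-phase case with $r=0$, we have $v^\circ=0$ and $v=P\widetilde u$, so $J\asymp s$. It remains to bound $G$ from below.

### B.2 Rare Saturation

Let $\mathcal L$ be the closed span in $L^2$ of the constants and all $w_t$. Let $\Pi$ be the orthogonal projection onto it. Time shifts and each $\mathbb E_t$ preserve $\mathcal L$, so they commute with $\Pi$.

A nonconstant element of $\mathcal L$ is atomless, being the sum of an atomless variable and an independent one. Expanding the fourth moment gives $\|Z\|_4\le K\|Z\|_2$ on $\mathcal L$. By Hölder's inequality, every $Y\in L^2$ satisfies
$$
\|\Pi Y\|_2\le K\,\mathbb P(Y\ne0)^{1/4}\|Y\|_2. \tag{10}
$$

**Lemma 10 (Conditional rarity).** *For every $\eta>0$ there are $s_1>0$ and $L\ge1$ such that every $\theta\in\mathcal K$ with $s(\theta)\le s_1$ satisfies*
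$$
\mathbb P(|u_0|=B_u\mid\mathcal F_{-L})\le\eta\quad\text{almost surely}.
$$

*Proof.* First, there is $s_1>0$ such that $s(\theta)\le s_1$ implies $\mathbb P(|u_0|\ge B_u-s_1)\le\eta/2$. Otherwise, compactness and Lemma 8(c) would give a limiting plant with $s=0$ and $\mathbb P(|u_0|=B_u)\ge\eta/2$. For that plant, $u_0=u_0^\circ$ is zero or atomless, a contradiction.

Choose a $(1/s_1)$-Lipschitz function on $U$ between the indicators of $\{|u|=B_u\}$ and $\{|u|\ge B_u-s_1\}$. Apply Lemma 8(d) to its composition with $\pi$. The conditional probability is at most $\eta/2+K\gamma^L/s_1$, which is at most $\eta$ for large $L$. ∎

### B.3 Filters of Bounded Order

For a polynomial $N$, let $\|N\|$ be the Euclidean norm of its coefficients.

**Lemma 11 (No cancellation).** *Let $Y$ be stationary, and suppose the second-moment matrix of $(Y_0,Y_{-L},\dots,Y_{-dL})$ is at least $\lambda I$. Then every polynomial $N$ of degree at most $d$ satisfies*
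$$
\|NY\|_2\ge(2L)^{-d}\sqrt\lambda\,\|N\| .
$$

*Proof.* We use Graeffe's device of raising roots to a power. Factor $N=n_0\prod_i(\alpha_i-\beta_iz)$ over $\mathbb C$, with $\max(|\alpha_i|,|\beta_i|)=1$. Then $\|N\|\le2^d|n_0|$. The polynomial
$$
R(z)=\prod_i\sum_{j<L}\alpha_i^{L-1-j}(\beta_iz)^j
$$
has coefficient $\ell^1$ norm at most $L^d$. Moreover, $RN=n_0\widetilde N(z^L)$, where $\widetilde N(z)=\prod_i(\alpha_i^L-\beta_i^Lz)$.

The mean of $\log|\widetilde N|$ on the unit circle is zero. Jensen's inequality and Parseval's identity give $\|\widetilde N\|\ge1$. Hence $L^d\|NY\|_2\ge\|RNY\|_2\ge|n_0|\sqrt\lambda$. ∎

### B.4 Completion of the Proof of Theorem 2

Let $l_k$ be the Fourier coefficients of $\log(|P|^2+r)$, and put $S(z)=\exp(l_0/2+\sum_{k\ge1}l_kz^k)$. Smoothness gives $\sum|l_k|\le K$. Thus $H=S^*S$, and both $S$ and $1/S$ have coefficient $\ell^1$ norm at most $K$.

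Define $X=S\widetilde u$ and $Y=X-\Pi X$. Since $X$ is adapted and $g_t=\mathbb E_t(S^*X)_t$, the tower property and (9) give
$$
X_t=\mathbb E_t\big((1/S)^*g\big)_t,\qquad \|X\|_2\asymp\|g\|_2\asymp\sqrt s. \tag{11}
$$

Fix $\Delta\in\mathbb R^{d+1}$, and let $\Delta_a,\Delta_b$ be its two coefficient polynomials. Put
$$
e_t=\Delta^\top\phi_t,\qquad N=A\Delta_b+zb\Delta_a. \tag{12}
$$
The degree of $N$ is at most $d$. From $Ay=zbu+w$ we obtain $Ae=Nu+\Delta_aw$. This identity has two consequences.

First, applying $(I-\Pi)S$ removes $u^\circ$ and $w$, so
$$
\|NY\|_2\le K\|e\|_2. \tag{13}
$$
Second, $\|\Delta_a\|\le K\|\Delta_aw\|_2\le K(\|e\|_2+\|N\|)$. Since $\Delta_b=(N-zb\Delta_a)/A$,
$$
\|\Delta\|\le K(\|e\|_2+\|N\|). \tag{14}
$$

**Small saturation energy.** Take $s_1,L$ from Lemma 10 and suppose $s\le s_1$. The multiplier vanishes off saturation. Conditional Cauchy–Schwarz and (10) therefore give
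$$
\|\mathbb E_{-L}g_k\|_2\le\eta^{1/2}\|g\|_2\quad(k\ge0),\qquad \|\Pi g\|_2\le K\eta^{1/4}\|g\|_2 .
$$
By (11), $\|\mathbb E_{-L}X_0\|_2\le K\eta^{1/2}\|X\|_2$ and $\|\Pi X\|_2\le K\eta^{1/4}\|X\|_2$. Hence
$$
\|Y\|_2^2\ge(1-K\eta^{1/2})\|X\|_2^2,\qquad
|\mathbb EY_0Y_k|\le K\eta^{1/2}\|X\|_2^2\quad(|k|\ge L).
$$
These constants do not depend on $\eta$ or $L$. Fix $\eta$ so small that diagonal dominance permits $\lambda=\|X\|_2^2/2$ in Lemma 11. This also fixes $s_1$ and $L$.

Now (13) gives $\sqrt s\,\|N\|\le K\|e\|_2$. Since $s\le K$, (14) yields $\sqrt s\,\|\Delta\|\le K\|e\|_2$. Thus $G\succeq csI$.

**The remaining plants.** The set $\{\theta\in\mathcal K:s(\theta)\ge s_1\}$ is compact, and $G$ is continuous. It suffices to show that $s>0$ implies $G\succ0$.

Suppose $s>0$ and $e=0$ for some $\Delta\ne0$. Then $N\ne0$ by (14), and $NY=0$ by (13). The process $Y$ is a centered stationary function of an i.i.d. sequence, so its covariances tend to zero. Lemma 11 with large $L$ forces $Y=0$. Therefore $u_0\in\mathcal L$.

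By (9), $g\ne0$, so $u_0$ has an atom at $B_u$ or $-B_u$. It must then equal that constant almost surely. Taking expectations in (6) gives $\mathbb Eg_0u_0=(P(1)^2+r)B_u^2>0$, which contradicts complementarity. ∎

## C PREDICTION ERROR AND RESTARTS

We return to the trajectory of SAT-CE. Put
$$
\Delta_t=\theta_t-\widehat\theta_t,\qquad e_t=\Delta_t^\top\phi_t,\qquad \omega_t=\mathsf W(\widehat\nu_t,\nu).
$$

**Lemma 12 (Estimation cost).** *The expected number of phases and $\mathbb E\sum_{t<T}(e_t^2+\omega_t^2)$ are both at most $Km(C+1)\log T$.*

*Proof.* **Phases.** Each $\phi_t^\top V^{-1}\phi_t$ is at most $1/8$, so the sum over a phase is at most $1/4$. Each completed phase multiplies $\det V$ by at least $9/8$. A cycle therefore has at most $1+9(d+1)\log(1+T)$ phases.

**A cycle with the correct cell.** Call a cycle *correct* if its cell contains the plant $\theta$ active at its start. Condition on that start, and follow the cycle until it or the segment ends. In the analysis, apply (1) also to the last, possibly incomplete, phase.

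For one phase, write $\Delta=\theta-\widehat\theta$, $Z=\sum\phi_t\phi_t^\top$, and $\Xi=\sum\phi_tw_{t+1}$. Projection cannot increase the distance to $\theta$, and $Z\preceq V/4$. With $\|x\|_V^2=x^\top Vx$, we get
$$
\begin{aligned}
\|\Delta^+\|_{V^+}^2
&\le\|\Delta\|_V^2-\sum e_t^2-2\sum e_tw_{t+1}+\|Z\Delta+\Xi\|_{(V^+)^{-1}}^2\\
&\le\|\Delta\|_V^2-\tfrac12\sum e_t^2-2\sum e_tw_{t+1}+2\|\Xi\|_{V^{-1}}^2 .
\end{aligned}
$$
Given the start of the phase, $\mathbb E\|\Xi\|_{V^{-1}}^2\le B_w^2/4$. Summing over phases gives $\mathbb E\sum e_t^2\le K\log T$.

Put $e_t^\vartheta=(\theta-\vartheta)^\top\phi_t$. The summand in (2) equals
$$
(e_t^2+2e_tw_{t+1})+\big(-(e_t^\vartheta)^2-2e_t^\vartheta w_{t+1}\big).
$$
By the preceding bound and Doob's inequality, the largest window sum of the first bracket has expectation at most $K\log T$.

For the second bracket, fix $\vartheta$ and the start of the window. By Hoeffding's lemma, the exponential of its running sum divided by $2B_w^2$ is a supermartingale. The sum thus ever exceeds $x$ with probability at most $e^{-x/(2B_w^2)}$. Take a union bound over $T$ starts and a $1/T$-net of $\Theta$. The expected maximum is again at most $K\log T$.

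The expected positive maximum of the statistic in (2) is therefore at most $K_0\log T$. The constants used depend only on $d,B_w,B_\phi$, and the diameter of $\mathcal K$. This defines $K_0$. By Markov's inequality, a correct cycle alarms within its starting segment with conditional probability at most $1/2$.

**All cycles.** In expectation, at most two correct cycles start in a given segment. Among any $m$ consecutive cycles starting there, one is correct. The expected total number of cycles is thus at most $3m(C+1)$, which proves the claim about phases.

Consider the intersection of any cycle with a segment. No alarm occurs before its last round. Taking $\vartheta$ in (2) to be the true plant gives
$$
\sum(e_t^2+2e_tw_{t+1})\le2K_0\log T+K
$$
on this intersection. The number of intersections is at most the number of cycles plus $C$. Sum over all of them and use $\mathbb E\sum_{t<T}e_tw_{t+1}=0$. This bounds $\mathbb E\sum e_t^2$.

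**The noise law.** Consider an estimate built from $n$ residuals $w_{i+1}+e_i$. Let $\nu_n$ be the empirical law of the corresponding disturbances. Then
$$
\mathsf W(\widehat\nu,\nu)^2\le\frac2n\sum e_i^2+2\,\mathsf W(\nu_n,\nu)^2 .
$$
Since $\mathsf W$ is the $L^1$ distance between distribution functions, $\mathbb E\,\mathsf W(\nu_n,\nu)^2\le B_w^2/n$. The estimate is used for at most $2n$ rounds. Summing over dyadic blocks gives $\mathbb E\sum\omega_t^2\le4\,\mathbb E\sum e_t^2+K\log T$. ∎

## D REGRET ANALYSIS

We prove Theorem 3.

### D.1 The Residual of SAT-CE

Let $\xi_t,\bar\xi_t,g_t,\mu_t$ be the functions of Appendix A for the model $(\widehat\theta_t,\widehat\nu_t)$, evaluated at $\psi_t$. At time $T$, keep the last model. Then $g_t$ is complementary to $u_t$. By (7), the residual of Lemma 9 for the true plant is
$$
\varepsilon_t=-\theta_te_t-\Delta_t\mu_t+F_{\theta_t}^\top(\bar\xi_t-\mathbb E_t\xi_{t+1}).
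$$
Lemma 8(c) bounds the norm of the last term by
$$
K\big(|e_t|+\omega_t+\mathbb P(\text{the model is updated at }t+1\mid\mathcal F_t)\big).
$$
Apply Lemma 9 on each segment, with $\phi'$ the trajectory of an arbitrary comparator. Lemma 12 then gives
$$
\mathcal R_T\le Km(C+1)\log T+K\,\mathbb E\sum_{t<T}\|\Delta_t\|^2\mu_t^2. \tag{15}
$$

### D.2 The Costate Term

Cut the horizon at every plant change and at the start of every phase. The cuts are stopping times, and the expected number of pieces is at most $Km(C+1)\log T$. Condition on the start of one piece. On it, $\vartheta=\widehat\theta_t$ and $\Delta=\Delta_t$ are fixed. Sums below run over this piece.

Let $\bar\psi$ be the optimal loop for $(\vartheta,\nu)$, started from the actual state and driven by the actual noise. The actual state obeys the same recursion with a perturbation $\|\zeta_t\|\le K(|e_t|+\omega_t)$. Set the perturbation to zero after the piece ends. Lemma 8(b) gives
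$$
\mathbb E\sum\|\psi_t-\bar\psi_t\|^2\le K\,\mathbb E\sum(e_t^2+\omega_t^2). \tag{16}
$$

Theorem 2 and the hypothesis $J\le\chi s$ imply (3). Together with Lemma 8(a), this gives a constant $K_1$ for which
$$
\varphi(x)=\|\Delta\|^2\mu_{\vartheta,\nu}(x)^2-K_1\chi\big(\Delta^\top[x,\pi_{\vartheta,\nu}(x)]\big)^2
$$
has nonpositive stationary mean. This function is $K\chi$-Lipschitz on $\mathcal X$. Hence $\mathbb E\sum\varphi(\bar\psi_t)\le K\chi$ by Lemma 8(d).

By Lemma 8(c),
$$
|\mu_t-\mu_{\vartheta,\nu}(\bar\psi_t)|+\big|e_t-\Delta^\top[\bar\psi_t,\pi_{\vartheta,\nu}(\bar\psi_t)]\big|\le K(\|\psi_t-\bar\psi_t\|+\omega_t).
$$
Combining these bounds with (16) yields
$$
\mathbb E\sum\|\Delta\|^2\mu_t^2\le K\chi\Big(1+\mathbb E\sum(e_t^2+\omega_t^2)\Big).
$$
Sum over the pieces using the tower property, apply Lemma 12, and substitute into (15). ∎

## E THE LOWER BOUND

We prove Theorem 5. Constants may now depend on $J_0$ and $\alpha$. They do not deteriorate when $h_0$ is decreased.

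### E.1 A Nearly Invisible Direction

Let $\ell$ be the gain of Lemma 8(e) for $\theta_\star$. Let $\Delta$ be the unit vector in the direction of $[-\ell,1]$. For $|\kappa|\le h$, put $\theta^\kappa=\theta_\star+\kappa\Delta$, and mark its optimal feedback and stationary loop with the superscript $\kappa$.

Let $\phi^\circ$ be the unconstrained loop of $\theta_\star$. By (9) and Lemma 8(c), $\|\phi^\kappa-\phi^\circ\|_2\le Kh$. The loop $\phi^\circ$ is linear in the noise and satisfies $\Delta^\top\phi^\circ=0$. Hence, for small $h_0$,
$$
\|\Delta^\top\phi^\kappa\|_2\le Kh,\qquad \|\Pi v^\kappa\|_2\ge\tfrac12\sqrt{J_0},\qquad s(\theta^\kappa)\le Kh^2. \tag{17}
$$

**Lemma 13 (Separation of the feedbacks).** *If $h_0$ is small enough, then for $\kappa,\kappa'\in[-h,h]$,*
$$
\|(\pi^\kappa-\pi^{\kappa'})(\psi_0^\kappa)\|_2\ge c|\kappa-\kappa'| .
$$

*Proof.* Form $N$ from $\theta_\star$ and $\Delta$ as in (12). Then $N(0)=(1+\|\ell\|^2)^{-1/2}\ge c$. If $N(z_0)=0$, the equations $Ay=zbu$ and $\Delta_ay+\Delta_bu=0$ have a nonzero solution proportional to $z_0^{-t}$. This is a noise-free trajectory of the linear closed loop. Lemma 8(e) forces $|z_0|\ge1/\gamma$. Thus $1/N$ has coefficient $\ell^1$ norm at most $K$.

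Put $\delta=|\kappa-\kappa'|$. Direct calculation gives
$$
P^\kappa-P^{\kappa'}=(\kappa-\kappa')\frac{N}{A^\kappa A^{\kappa'}} .
$$
Also $v_t^\kappa-v_t^{\kappa'}=y_{t+1}^\kappa-y_{t+1}^{\kappa'}$. Subtracting the two instances of (6) therefore gives
$$
g_t^\kappa-g_t^{\kappa'}=\mathbb E_t\big((P^\kappa-P^{\kappa'})^*v^\kappa\big)_t+\rho_t,\qquad \|\rho\|_2\le K\|\phi^\kappa-\phi^{\kappa'}\|_2 .
$$
Apply $(A^\kappa A^{\kappa'}/N)^*$, evaluate at time zero, and apply $\mathbb E_0$ and $\Pi$. We obtain
$$
\delta\,\|\Pi v^\kappa\|_2\le K\|\Pi(g^\kappa-g^{\kappa'})\|_2+K\|\phi^\kappa-\phi^{\kappa'}\|_2 .
$$

The difference of the multipliers has norm at most $K\delta$ and vanishes unless one of the loops saturates. By (17), Lemma 10, and (10), the first term on the right is at most $\delta\sqrt{J_0}/4$ for small $h_0$. Hence $\|\phi^\kappa-\phi^{\kappa'}\|_2\ge c\delta$.

Finally, regard $\psi^\kappa$ as a perturbed trajectory of the $\kappa'$ loop. Lemma 8(b), with $t\to\infty$, gives
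$$
\|\phi^\kappa-\phi^{\kappa'}\|_2\le K\|(\pi^\kappa-\pi^{\kappa'})(\psi_0^\kappa)\|_2+K\delta\|\Delta^\top\phi^\kappa\|_2 .
$$
The last term is at most $K\delta h$ and is absorbed for small $h_0$. ∎

### E.2 Reduction to One Segment

Use $C+1$ segments of length $n$, appending any remaining rounds to the last. On each segment, draw $\kappa$ independently and uniformly from $[-h,h]$. Compare the given policy with the one that always applies the true optimal feedback. The latter has zero residual, so Lemmas 9 and 8(c) give
$$
\mathcal R_T\ge c\,\mathbb E\sum_{t<T}|u_t-\pi_{\theta_t,\nu}(\psi_t)|^2-K(C+1). \tag{18}
$$

Fix a segment, condition on its past and on the policy's randomization, and number its rounds from zero. Write $\mathbb P^\kappa,\mathbb E^\kappa$ for the resulting law and expectation. Put
$$
D(\kappa)=\mathbb E^\kappa\sum_{t<n}|u_t-\pi^\kappa(\psi_t)|^2 .
$$
Let $D_k(\kappa)$ be the part of this sum over $k/2\le t<k$. A bar denotes the average over $\kappa\in[-h,h]$. We claim that
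$$
\overline D\ge c\,h^{-2}\big(1+\log(h^4n)\big). \tag{19}
$$
This is immediate if $\overline D>\sqrt n=h^{-2}\sqrt{h^4n}$. Assume therefore that $\overline D\le\sqrt n$.

### E.3 Testing on Dyadic Blocks

Take $k=n/2^i$, with integer $i\ge0$ and $kh^2\ge\sqrt n$. Then $k\ge h^{-4}$. For $\epsilon\in(0,1)$ to be fixed, put $\delta=\epsilon/(h\sqrt k)\le h$. Compare $\kappa\in[-h,0]$ with $\kappa'=\kappa+\delta$.

**The two plants are hard to distinguish.** Compare the actual trajectory with the optimal $\kappa$ loop from the same state. Lemma 8(b), Lemma 8(d), and (17) give
$$
\mathbb E^\kappa\sum_{t<k}(\Delta^\top\phi_t)^2\le K(kh^2+1+D(\kappa)).
$$
Let $\mathrm{TV}(\kappa)$ be the total variation distance between the two laws over the rounds $t<k$.

Introduce a third law. It uses $\theta^{\kappa'}$ at round $t$ if $\delta^2\sum_{j\le t}(\Delta^\top\phi_j)^2\le\epsilon$, and $\theta^\kappa$ otherwise. Its squared mean shifts from $\mathbb P^\kappa$ sum to at most $\epsilon$ on every path. By (4) and backward induction, its Hellinger affinity with $\mathbb P^\kappa$ is at least $1-I_w\epsilon/2$. Their total variation distance is thus at most $\sqrt{I_w\epsilon}$.

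The third law agrees with $\mathbb P^{\kappa'}$ unless the running sum exceeds $\epsilon$. Markov's inequality gives
$$
\mathrm{TV}(\kappa)\le2\sqrt{I_w\epsilon}+K\epsilon^{-1}\delta^2(kh^2+1+D(\kappa)).
$$
Since $\overline D\le\sqrt n\le kh^2$, the average of $\mathrm{TV}(\kappa)$ over $[-h,0]$ is at most $K\sqrt\epsilon$.

**They require different actions.** Let
$$
Z=\sum_{k/2\le t<k}|(\pi^\kappa-\pi^{\kappa'})(\psi_t)|^2 .
$$
Lemma 8(c) gives $Z\le Kk\delta^2$. Start the optimal $\kappa$ loop afresh from the actual state at time $\lceil k/2\rceil$. Lemma 13 and Lemma 8(b),(d) give
$$
\mathbb E^\kappa Z\ge ck\delta^2-K-KD_k(\kappa).
$$
On every path, the two squared action losses over the block sum to at least $Z/2$. Integrating against the minimum of the two laws gives
$$
D_k(\kappa)+D_k(\kappa')\ge\tfrac12\mathbb E^\kappa Z-Kk\delta^2\,\mathrm{TV}(\kappa).
$$

Combine the last two displays, average over $\kappa\in[-h,0]$, and use $k\delta^2=\epsilon^2h^{-2}$. This yields
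$$
K\overline D_k\ge\epsilon^2h^{-2}(c-K\sqrt\epsilon)-K .
$$
Fix $\epsilon$ small and then $h_0$ small. Then $\overline D_k\ge ch^{-2}$.

There are $1+\lfloor\log_2(h^2\sqrt n)\rfloor$ admissible blocks, and they are disjoint. This proves (19). Average (18) over the parameter sequence and apply (19) on each segment. For small $h_0$, the term $K(C+1)$ is absorbed. Some deterministic sequence attains at least the average regret, which proves Theorem 5. ∎
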